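# Overestimating the number of communities in networks with short cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of communities in a network is often estimated by counting the negative eigenvalues of the Bethe Hessian or the large real eigenvalues of the non-backtracking matrix. For sparse networks, these estimators are justified by models with almost no short cycles. We ask what they return when short cycles are present. If $\gamma n$ random triangles are added to a sparse stochastic block model with $n$ nodes and common expected degree $d>1$, then, to leading order in small $\gamma$, the Bethe Hessian reports
$$\frac{2}{3\pi}\Big(\frac{6\gamma}{d^{3/2}-1}\Big)^{3/2}n$$
communities, whatever the true number. We prove this formula for a general added subgraph, together with its dependence on the parameter of the Bethe Hessian. We also consider arbitrary graphs with bounded degrees and a delocalized leading eigenvector. There the non-backtracking estimate is $o(n)$ if and only if the graph is locally tree-like.

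## 1. Introduction

Most community detection methods need the number of communities $K$ as an input. Le and Levina [11] studied five fast estimators of $K$, building on ideas from [10, 15]. One counts the real eigenvalues of the non-backtracking matrix beyond the square root of its spectral radius. The others count the negative eigenvalues of the Bethe Hessian, with or without a correction.

These counts are now well understood under the stochastic block model (SBM), provided the threshold includes a small margin. The non-backtracking spectrum at bounded expected degree $d$ was determined in [4], and consistency for $d\gg\log n$ was proved in [11]. For the Bethe Hessian, Stephan and Zhu [16] covered fixed $d\ge2$, and Dong and McKenzie [5] covered all $d>1$.

A sparse SBM has a bounded expected number of triangles, while real networks have many. It was noted in [10] that small cliques can produce large real eigenvalues, and simulations in [9] show that added triangles damage clustering by the Bethe Hessian. To our knowledge, the number of communities that triangles create has not been determined. It is not obvious that they create any, since a triangle on its own has a positive definite Bethe Hessian.

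The closest rigorous results are of Kesten type. Abért, Glasner and Virág [1] proved that a regular graph with a positive density of short cycles has a positive fraction of its adjacency eigenvalues outside the spectrum of the regular tree. Huang and Rahman [8] extended this to graphs with a common universal cover. Neither result identifies the fraction, and neither applies to the SBM. Moreover, on an irregular graph the adjacency spectrum does not determine the estimators. McKenzie [13] recently proved an Alon–Boppana bound for the non-backtracking matrix of irregular graphs. It concerns the moduli of a fixed number of eigenvalues, and does not place them on the real axis or beyond the threshold.

We give two answers. The first is an asymptotic formula for the SBM with added copies of a fixed subgraph, valid for every $d>1$. Triangles act collectively, and the number of spurious communities grows as the $3/2$ power of their density. The second answer needs no random model. It is a Kesten-type theorem for the non-backtracking matrix of irregular graphs, without a common cover, together with its converse.

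## 2. Preliminaries

Consider a graph with $n$ nodes, $m$ edges, adjacency matrix $A$, degrees $d_v$, and $D=\mathrm{diag}(d_v)$. Eigenvalues are counted with algebraic multiplicity.

### 2.1. The non-backtracking matrix

The matrix $B$ is indexed by directed edges. Its entry $B_{u\to v,\,u'\to v'}$ is $1$ if $v=u'$ and $v'\neq u$, and $0$ otherwise. Let $\rho$ be its spectral radius. By the Perron–Frobenius theorem, there is a probability vector $\nu$ on directed edges with $\nu B=\rho\nu$. The number
$$\nu(v)=\sum_{u}\nu(u\to v)$$
is the non-backtracking centrality of $v$ [12].

### 2.2. The Bethe Hessian matrix

For $r>1$, let
$$H(r)=(r^2-1)I-rA+D,$$
and let $N(r)$ be the number of negative eigenvalues of $H(r)$. With $w=1/r$, we use the normalization
$$M=\frac{H(r)}{r^2-1}=I+\sum_eX_e,\qquad X_e=\frac1{1-w^2}\begin{pmatrix}w^2&-w\\-w&w^2\end{pmatrix},$$
where $X_e$ acts on the two endpoints of the edge $e$. On a finite tree with root $o$,
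$$f^TH(r)f=(r^2-1)f(o)^2+\sum_{v\ne o}\big(rf(v)-f(\text{parent of }v)\big)^2,\tag{2.1}$$
so $H(r)$ is positive definite there.

The Ihara–Bass formula [2] states that $\det(sI-B)=(s^2-1)^{m-n}\det H(s)$. The matrix $H(s)$ is positive definite for large $s$, and $\det H$ vanishes at $s$ to order at least $\dim\ker H(s)$. This gives the well-known inequality
$$N(r)\le\#\{\text{real eigenvalues of }B\text{ larger than }r\}.\tag{2.2}$$

## 3. Spectral estimates and networks with short cycles

Three of the estimators in [11] are listed in Table 1. The other two, BHac and BHmc, add a correction and are never smaller than BHa and BHm, respectively.

| Method | Parameter | Estimate |
|---|---|---|
| NB | none | $\hat K_{\rm NB}=\#\{\text{real eigenvalues of }B\text{ at least }\sqrt\rho\}$ |
| BHa | $r_a^2=\frac1n\sum_v d_v$ | $N(r_a)$ |
| BHm | $r_m^2=\sum_v d_v^2/\sum_v d_v-1$ | $N(r_m)$ |

*Table 1. Spectral estimates of the number of communities.*

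We introduce short cycles by a standard construction [3, 14]. Fix a simple graph $F$ on $q\ge2$ nodes, called the *motif*. Start from a *base graph* on $n$ nodes. Add $\lfloor\gamma n\rfloor$ copies of $F$, placed by uniformly random injections that are independent of each other and of the base graph. Repeated edges are counted with multiplicity. Under the assumptions below, merging them would change $N(r)$ by only $o(n)$.

Let $M_F(r)$ be the matrix $M$ of the graph $F$ alone. The motif enters our formula through two numbers:
$$K_F=\#\{\text{negative eigenvalues of }M_F(\sqrt d)\},\qquad \tau_F=\operatorname{tr}M_F(\sqrt d)^{-1}-q.$$

## 4. Inconsistency

We make the following assumptions.

**Assumption 4.1.** The base graphs converge locally in probability to the Galton–Watson tree with Poisson$(d)$ offspring, where $d>1$ is fixed.

**Assumption 4.2.** The matrix $M_F(\sqrt d)$ is invertible.

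Assumption 4.1 holds for every sparse SBM with fixed parameters in which all nodes have asymptotic expected degree $d$. Equal expected degrees are also assumed in [4, 11, 16]. Assumption 4.2 excludes finitely many values of $d$ for each motif, and none if $F$ is a cycle.

**Theorem 4.1 (Number of spurious communities).** *Suppose Assumptions 4.1 and 4.2 hold, and fix $C_0>0$. There is $\gamma_0=\gamma_0(d,F,C_0)>0$ with the following property. Fix $0<\gamma\le\gamma_0$ and $|\varepsilon|\le C_0\sqrt\gamma$. Let $r_n$, which may depend on the graph, converge in probability to $(1+\varepsilon)\sqrt d$. Then, with probability tending to one,*
$$\left|\frac{N(r_n)}{n}-K_F\,\gamma-\frac{2}{3\pi}\big(\tau_F\gamma-\varepsilon^2\big)_+^{3/2}\right|\le\gamma^{8/5}.$$

The term $K_F\gamma$ counts motifs that the estimator would report even in isolation. The second term is collective: the motifs move the lower edge of the bulk of $M$ from approximately $\varepsilon^2$ to approximately $\varepsilon^2-\tau_F\gamma$. The parameter $\varepsilon$ plays the role of the margin in [11]. It removes the collective term exactly when $\varepsilon^2\ge\tau_F\gamma$.

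If the base graph is an SBM, then $r_a^2$ and $r_m^2$ converge in probability to constants of the form $d+O(\gamma)$. Theorem 4.1 therefore applies with $\varepsilon=O(\gamma)$. For a triangle, $K_F=0$ and $\tau_F=6/(d^{3/2}-1)$; see Section 5.

**Corollary 4.2 (Triangles).** *Add $\lfloor\gamma n\rfloor$ random triangles to a sparse SBM with fixed parameters and common expected degree $d>1$. If $\gamma$ is small enough, then with probability tending to one both BHa and BHm return*
$$n\left[\frac{2}{3\pi}\Big(\frac{6\gamma}{d^{3/2}-1}\Big)^{3/2}+O(\gamma^{8/5})\right].$$

The corrected estimators return at least this number. By (2.2), so does the version of NB that uses the threshold $r_a$ in place of $\sqrt\rho$.

Next we turn to deterministic simple graphs. Let $V_\ell$ be the set of nodes that lie on a cycle of length at most $\ell$.

**Theorem 4.3 (Arbitrary graphs).** *Consider a graph with degrees at most $\Delta$ and $\rho\ge\rho_0>1$.*

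*(a) There are $c,C>0$, depending only on $\Delta,\ell,\rho_0$, such that if $\sigma=\sum_{v\in V_\ell}\nu(v)>0$ and $|r-\sqrt\rho|\le c\sqrt\sigma$, then*
$$N(r)\ge\frac{e^{-C/\sqrt\sigma}}{\max_v\nu(v)}.$$

*(b) For every integer $k\ge1$ there is $C'=C'(\Delta,k)$ such that*
$$\hat K_{\rm NB}\le \frac{2m}k+C'|V_{2k}|.$$

Since $N(\sqrt\rho)\le\hat K_{\rm NB}$ by (2.2), the two parts combine into a characterization.

**Corollary 4.4.** *Consider graphs with $n\to\infty$, bounded degrees, $\rho$ bounded away from $1$, and $c/n\le\nu(v)\le C/n$ for all $v$. The following are equivalent:*

1. *$\hat K_{\rm NB}=o(n)$;*
2. *$N(\sqrt\rho)=o(n)$;*
3. *$|V_\ell|=o(n)$ for every $\ell$.*

The condition on $\nu$ holds for regular graphs, where the equivalence of 2 and 3 is essentially the theorem of [1]. It also holds for all covers of a fixed connected graph with $\rho>1$, but it does not require a common cover. It cannot be dropped: adding one disjoint clique on $\Delta^2+3$ nodes makes $\hat K_{\rm NB}=1$, whatever the rest of the graph is.

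## 5. Examples

*Trees.* Here $M_F^{-1}=(w^{\mathrm{dist}(u,v)})_{u,v}$, so $K_F=\tau_F=0$. Both main terms in Theorem 4.1 vanish.

*Cycles.* If $F$ is a cycle of length $\ell$, the eigenvalues of $M_F^{-1}$ are
$$\frac{1-w^2}{1-2w\cos(2\pi j/\ell)+w^2},\qquad 1\le j\le\ell.$$
They are positive, and their average is $(1+w^\ell)/(1-w^\ell)$. Thus $K_F=0$ and $\tau_F=2\ell/(d^{\ell/2}-1)$.

For a sense of scale, take triangles with $n=10^5$, $d=10$ and $\gamma=0.1$. The clustering coefficient is about $0.005$, and the leading term in Corollary 4.2 evaluates to about $58$ communities.

*Cliques.* For a clique on $q\ge3$ nodes, the eigenvalues of $H(r)$ are $(r-1)(r-q+2)$, once, and $r^2+r+q-2$. If $q>2+\sqrt d$, then $K_F=1$ and the estimate is about $\gamma n$, one community per clique. If $q<2+\sqrt d$, then $K_F=0$ and the estimate is of order $\gamma^{3/2}n$.

## 6. Discussion

It was suggested in [11] that spectral estimates can serve as lower bounds on $K$. Our results show that in large sparse networks this depends on the absence of short cycles. An arbitrarily small fixed density of random triangles makes the estimates proportional to $n$. Theorem 4.1 identifies the margin that removes the leading error for triangles, although it does not assert that the remaining count equals $K$.

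In Theorem 4.1, $\gamma$ is fixed as $n\to\infty$. The formula suggests that order $n^{1/3}$ triangles already affect the estimate, but we do not prove this. We also leave open the exact constant for NB, and the extension of the formula to unequal expected degrees.

## Appendix A. Proof of Theorem 4.1

By passing to subsequences and conditioning, we may assume that the base graphs are deterministic. Put
$$r=(1+\varepsilon)\sqrt d,\qquad \tau=\tau_F,\qquad L=\log(1/\gamma),\qquad \eta=\gamma^{7/6},\qquad z=i\eta.$$
Constants depend only on $d,F,C_0$, and $\gamma$ is sufficiently small. We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le L^Cb$. We abbreviate $M_F(r)$ to $M_F$. This matrix has $K_F$ negative eigenvalues, and $\operatorname{tr}M_F^{-1}-q=\tau+O(\sqrt\gamma)$.

For $0\le s\le\gamma$, define
$$\beta_s=\sqrt{z+\varepsilon^2-\tau s},\qquad h_s=\beta_s-\varepsilon,$$
with the square root in the first quadrant. Since $2\operatorname{Re}\beta_s\operatorname{Im}\beta_s=\eta$, we have
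$$h_s^2+2\varepsilon h_s=z-\tau s,\qquad |h_s|+|\beta_s|\le C\sqrt\gamma,\qquad\operatorname{Re}\beta_s\ge c\gamma^{2/3}.\tag{A.1}$$

Let $M_t$ be the matrix $M$ after $t$ motifs have been added. For a real symmetric matrix $M$ with eigenvalues $\lambda_i$, let
$$\Theta(M)=\sum_i\arg(\lambda_i+z),\qquad N_a(M)=\#\{i:\lambda_i<a\}.$$
Finally, let $\chi(a)=\min(a,a^2)$.

We will follow $\Theta$ as the motifs are added one at a time. This requires two lemmas, which are proved in Section A.3.

**Lemma A.1.** *Suppose $t/n\to s\in[0,\gamma]$. Let $R=(M_t+z)^{-1}$, and let $o$ be a uniformly random node. Then*
$$\limsup_n|\mathbb E(1-R_{oo})-h_s|\lesssim\gamma^{2/3},\qquad\limsup_n\mathbb E\,\chi(|1-R_{oo}|)\lesssim\gamma^{2/3}.$$

**Lemma A.2.** *Let $M$ be real symmetric. Let $X$ equal $M_F-I$ on an ordered set $S$ of $q$ coordinates and zero elsewhere. Let $R_S$ be the restriction of $(M+z)^{-1}$ to $S$. Then*
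$$\Theta(M+X)-\Theta(M)=\pi K_F+\operatorname{Im}\operatorname{tr}\big[(M_F^{-1}-I)(I-R_S)\big]+O\big(\chi(\|I-R_S\|)\big).$$

### A.1. Counting the negative eigenvalues

*Proof of Theorem 4.1.* Apply Lemma A.2 to $M_t$ and the next motif. Each node of this motif is uniformly distributed. For two distinct nodes $u,v$ of the motif, $\mathbb E|R_{uv}|^2\le\eta^{-2}/(n-1)\to0$. Lemma A.1 therefore gives
$$\mathbb E[\Theta(M_{t+1})-\Theta(M_t)]=\pi K_F+\tau\operatorname{Im}\beta_{t/n}+\tilde O(\gamma^{2/3})+o(1).$$
This holds along every sequence for which $t/n$ converges, and hence uniformly in $t<\gamma n$.

Write $M_*=M_{\lfloor\gamma n\rfloor}$. We have $\tau\int_0^\gamma\beta_s\,ds=\frac23(\beta_0^3-\beta_\gamma^3)$, and replacing $\eta$ by $0^+$ changes $\beta_s^3$ by $O(\eta\sqrt\gamma)=O(\gamma^{5/3})$. Summing over $t$ gives
$$\frac1n\mathbb E[\Theta(M_*)-\Theta(M_0)]=\pi K_F\gamma+\frac23(\tau\gamma-\varepsilon^2)_+^{3/2}+\tilde O(\gamma^{5/3})+o(1).\tag{A.2}$$

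For real $\lambda$ and $|a|\le\eta$,
$$\Big|\arg(\lambda+i\eta)-\pi\mathbf 1\{\lambda<a\}-\frac{\eta\lambda}{\lambda^2+\eta^2}\Big|\le\frac{C\eta^2}{\lambda^2+\eta^2}.$$
Summing over the eigenvalues, with $R=(M+z)^{-1}$, we obtain
$$|\Theta(M)-\pi N_a(M)-\eta\operatorname{Re}\operatorname{tr}R|\le-C\eta\operatorname{Im}\operatorname{tr}R.$$
For $M=M_0$ and $M=M_*$, Lemma A.1 gives $n^{-1}\mathbb E\operatorname{tr}R=1+O(\sqrt\gamma)+o(1)$. For both matrices, then,
$$\frac\pi n\mathbb EN_a(M)=\frac1n\mathbb E\Theta(M)-\eta+O(\gamma^{5/3})+o(1).\tag{A.3}$$

We next show that $N_{-\eta}(M_0)=o(n)$. Let $M'$ be the restriction of $M_0$ to nodes of degree at most $\Delta$, so that $\|M'\|\le b$ for some $b=b(\Delta)$. If the ball of radius $j$ around such a node $v$ is a tree, the restriction of $M'$ to that ball is positive definite by (2.1). Hence $((b-M')^{2j})_{vv}\le b^{2j}$. All but $o(n)$ of these balls are trees, so
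$$\limsup_n N_{-\eta}(M')/n\le\big(b/(b+\eta)\big)^{2j}.$$
Let $j\to\infty$. Then let $\Delta\to\infty$ and use interlacing.

Combining this with (A.2) and (A.3), we find
$$\frac1n\mathbb EN_{\pm\eta}(M_*)=K_F\gamma+\frac2{3\pi}(\tau\gamma-\varepsilon^2)_+^{3/2}+\tilde O(\gamma^{5/3})+o(1).$$
Moving one motif changes $N_{\pm\eta}(M_*)$ by at most $2q$. By the bounded differences inequality, both counts are within $o(n)$ of their means with probability tending to one.

Finally, restrict to nodes of degree at most $\Delta$. There the matrices $M$ with parameters $r_n$ and $r$ differ by $o(1)$ in norm, in probability. Interlacing and $\Delta\to\infty$ give
$$N_{-\eta}(M_*)-o(n)\le N(r_n)\le N_\eta(M_*)+o(n)$$
with probability tending to one. Since $5/3>8/5$, the theorem follows. $\square$

### A.2. A truncated recursion on the limiting tree

We call each base edge and each motif a *block*. Two nodes are at distance one if they share a block. When $t/n\to s$, the neighborhood of a uniform node converges in law to a random tree of blocks $\mathcal T_s$, described as follows.

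Below each node there are, independently, Poisson$(d)$ edge blocks and Poisson$(qs)$ motif blocks. An edge block has one child. In a motif block, the parent occupies a uniform position of $F$ and the other $q-1$ nodes are its children. The convergence holds because each motif met during an exploration leads to uniformly chosen nodes, whose base neighborhoods are asymptotically independent.

We use the cavity recursion for the resolvent; see [15, 13] for the Bethe Hessian on trees. Rare clusters of motifs can make this recursion nearly singular, so we truncate it. Each node carries a *message* $\xi$, which is either $1$ or has positive imaginary part. Each block sends its parent an *input* $y$.

- An edge block whose child has message $\xi$ sends $y=w^2\xi$.
- A motif block is *spoiled* if one of its children has $|\xi|>\delta_0$. It then sends $y=0$.
- An unspoiled motif block, with parent in position $p$ and children's messages $\xi_i$, sends
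$$y=1-\Big[\Big(M_F+\operatorname{diag}\Big(\frac{\xi_i}{1-\xi_i}\Big)\Big)^{-1}\Big]_{pp},$$
where the added diagonal entry at $p$ is zero.

Choose $\delta_0\in(0,1/2)$ so that the last expression is bounded and Lipschitz in the $\xi_i$. Choose constants $\theta<1$ and $\Lambda\ge1$ so that $w^2\le\theta$ and every motif input has modulus at most $\theta\Lambda$.

Suppose a node has $J$ blocks below it, with inputs $y_1,\dots,y_J$, and put $y_0=z/(1+z)$. The node is *cut* if $J>L$, if one of these blocks is spoiled, or if two of the $|y_i|$ exceed $\delta/L$. Here $\delta$ is a small constant. A cut node has message $\xi=1$. Otherwise its message is defined by
$$\frac{\xi}{1-\xi}=\sum_{i=0}^J\frac{y_i}{1-y_i}.\tag{A.4}$$
Each summand is finite and has nonnegative imaginary part. For a motif block, this holds because $1/(1-y_i)$ is the Schur complement at $p$ of a matrix whose imaginary part is positive on the children. The term $i=0$ equals $z$, so $\operatorname{Im}\xi>0$.

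We now expand (A.4), assuming the children's messages have modulus at most $\Lambda$. Let $y_{(1)}$ and $y_{(2)}$ be the two largest of $y_0,\dots,y_J$ in modulus. Let $y'$ be the result of (A.4) with $y_{(1)}$ omitted. At an uncut node, $|y'|\le CL|y_{(2)}|\le C\delta$ and
$$y'={\sum_i}'y_i-{\sum_{i\ne l}}'y_iy_l+O(L^3|y_{(2)}|^3),\qquad \xi=y_{(1)}+\frac{y'(1-y_{(1)})^2}{1-y_{(1)}y'},$$
where primed sums omit $y_{(1)}$. Thus $|\xi|\le\theta\Lambda+C\delta\le\Lambda$ for small $\delta$, so the bound $\Lambda$ propagates.

Let $\mathcal E$ be the event that $J>L$ or a block is spoiled. The same two formulas give
$$\Big|\xi-\sum_iy_i\Big|\lesssim\sum_{i\ne l}|y_i||y_l|+(1+J)^2\mathbf 1_{\mathcal E},\tag{A.5}$$
$$\Big|\xi-\sum_iy_i+\sum_{i\ne l}y_iy_l\Big|\lesssim\sum_{i\ne l}|y_i|^2|y_l|+(1+J)^2\mathbf 1_{\mathcal E}.\tag{A.6}$$
These bounds also hold at cut nodes. Indeed, the left sides are at most $C(1+J)^2$, and outside $\mathcal E$ a cut node has $J\le L$ and $|y_{(2)}|>\delta/L$.

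Set $\xi^{(0)}=h_s$ at every node, and compute $\xi^{(j)}$ from the children's messages $\xi^{(j-1)}$. Let $k=\lceil\gamma^{-5}\rceil$. Call the root *suspect* if $\mathcal E$ occurs there at some step up to $k$, or if two of its blocks each send an input of modulus greater than $\delta/L$ at some, possibly different, steps up to $k$.

**Lemma A.3.** *At the root of $\mathcal T_s$, for all $j\le k$,*
$$|\mathbb E\xi^{(j)}-h_s|\le\gamma^{3/4},\qquad\mathbb E\max_{i\le j}|\xi^{(i)}|^2\le L^2\gamma.$$
*Moreover, the root is suspect with probability $\tilde O(\gamma^2)$.*

*Proof.* We use induction on $j$; the case $j=0$ follows from (A.1). Write $\mu_j=\mathbb E\xi^{(j)}$. Let $y_i^*$ be the largest modulus of the $i$th input over steps $1,\dots,j$.

Edge blocks satisfy $\mathbb E(y^*)^2\le L^2\gamma$ by the induction hypothesis. Motif blocks have bounded inputs and intensity at most $q\gamma$. Hence $\mathbb E\sum_iy_i^*\lesssim\sqrt\gamma$ and $\mathbb E\sum_i(y_i^*)^2\lesssim\gamma$. The blocks form a marked Poisson process, so expectations of sums over distinct blocks factorize. This gives
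$$\mathbb E\Big(\sum_{i\ne l}y_i^*y_l^*\Big)^2\lesssim\gamma^2,\qquad\mathbb E\sum_{i\ne l}(y_i^*)^2y_l^*\lesssim\gamma^{3/2}.\tag{A.7}$$

Let $\mathcal E^*$ be the union of the events $\mathcal E$ over these steps. By Markov's inequality, blocks that are spoiled at some step have intensity $\tilde O(\gamma^2)$. Also, $\mathbb P(J>L)$ is smaller than any power of $\gamma$. Therefore
$$\mathbb E(1+J)^4\mathbf 1_{\mathcal E^*}\lesssim\gamma^2.\tag{A.8}$$

*The mean.* A motif input has mean $-\tau/q+\tilde O(\sqrt\gamma)$, and $dw^2=1-2\varepsilon+O(\gamma)$. At step $j$ we therefore have
$$\mathbb E\sum_iy_i=z+(1-2\varepsilon)\mu_{j-1}-\tau s+\tilde O(\gamma^{3/2}),$$
$$\mathbb E\sum_{i\ne l}y_iy_l=\Big(\mathbb E\sum_iy_i\Big)^2-y_0^2=\mu_{j-1}^2+\tilde O(\gamma^{3/2}).$$
Put $e=\mu_{j-1}-h_s$. By (A.1) and (A.6)–(A.8),
$$\mu_j-h_s=e(1-2\beta_s-e)+\tilde O(\gamma^{3/2}).$$
Since $|e|\le\gamma^{3/4}$, (A.1) gives $|1-2\beta_s-e|\le1-c\gamma^{2/3}$. Hence
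$$|\mu_j-h_s|\le\gamma^{3/4}-c\gamma^{17/12}+\tilde O(\gamma^{3/2})\le\gamma^{3/4}.$$

*The maximum.* For $1\le i\le j$, define the centered variables
$$\zeta_v^{(i)}=\xi_v^{(i)}-\mu_i-w^2\sum_u\big(\xi_u^{(i-1)}-\mu_{i-1}\big),$$
where $u$ runs over the children of $v$ in edge blocks. Set $\zeta_v^{(i)}=0$ for $i\le0$.

The variable $\zeta_v^{(i)}$ is the sum of the remainder in (A.5), the motif inputs, and a term $O((1+J)\sqrt\gamma)$. By (A.7) and (A.8),
$$\mathbb E\max_{i\le j}|\zeta_v^{(i)}|^2\le\tilde O(\gamma^2)+C\gamma\le C'\gamma,$$
with no logarithmic factor.

Let $Z_g$ be the set of descendants of the root reached through exactly $g$ edge blocks and no motif block. Then $\mathbb E|Z_g|=d^g$, and iterating the definition of $\zeta$ gives
$$\xi^{(i)}-\mu_i=\sum_{g\ge0}w^{2g}\sum_{v\in Z_g}\zeta_v^{(i-g)}.$$
Nemirovski's inequality [6] states that independent centered random vectors $Y_v$ in $\mathbb R^p$, $p\ge3$, satisfy
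$$\mathbb E\Big\|\sum_vY_v\Big\|_\infty^2\le C\log p\sum_v\mathbb E\|Y_v\|_\infty^2.$$
Apply it conditionally on $Z_g$, with $p=2k$, and then apply Minkowski's inequality in $g$:
$$\Big(\mathbb E\max_{i\le j}|\xi^{(i)}|^2\Big)^{1/2}\le C\sqrt\gamma+C\sqrt{L\gamma}\sum_{g\ge0}(dw^4)^{g/2}\le L\sqrt\gamma.$$
The series converges because $dw^4\to1/d<1$ as $\gamma\to0$. This closes the induction.

The last claim of the lemma follows from (A.7) and (A.8) with $j=k$, and Markov's inequality. $\square$

### A.3. Proofs of Lemmas A.1 and A.2

*Proof of Lemma A.1.* We use the messages to construct an approximate inverse of $M_t+z$ whose main error has small rank.

Call a node *regular* if the blocks meeting its ball of radius $k$ form a tree of blocks. For regular $o$, let $\xi_o$ be the message $\xi^{(k)}$ computed with root $o$. Put $\xi_o=1$ at the other nodes. Let $\mathcal B$ be the set of nodes that are not regular, or are suspect when taken as the root. By local convergence and Lemma A.3,
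$$\limsup_n\frac{\mathbb E|\mathcal B|}n\lesssim\gamma^2,\qquad\limsup_n|\mathbb E\xi_o-h_s|\le\gamma^{3/4},\qquad\limsup_n\mathbb E|\xi_o|^2\lesssim\gamma.\tag{A.9}$$

Fix $o\notin\mathcal B$, and give each node at depth $j\le k$ its message $\xi^{(k-j)}$. Every node $v$ that is cut in this computation belongs to $\mathcal B$. Indeed, if $v$ is regular, the blocks below $v$ send the same inputs when $v$ is taken as the root, so $v$ is suspect.

Let $U$ be the set of nodes of depth at most $k$ that are not cut and have no cut ancestor. Let $W$ be the restriction to $U$ of $I+\sum_eX_e+Z$. The sum runs over the edges of blocks whose parent has depth less than $k$. The matrix $Z$ is diagonal, with entries $z$ at depths less than $k$ and $h_s/(1-h_s)$ at depth $k$.

Take Schur complements from the bottom up. Each block adds $y/(1-y)$ to the diagonal entry of its parent. For motifs this is the definition of $y$. For edges it follows from
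$$(I+X_e)^{-1}=\begin{pmatrix}1&w\\w&1\end{pmatrix},$$
and an edge to a cut child adds $w^2/(1-w^2)$, as required. By (A.4), the vector $\psi=W^{-1}e_o$ satisfies $\psi(o)=1-\xi_o$. Taking the imaginary part of $\psi^*W\psi$ gives
$$\eta\sum_{\text{depth}(v)<k}|\psi(v)|^2\le|\xi_o|\le\Lambda.\tag{A.10}$$

In particular, for some $j\le k-2$, the squared norm of $\psi$ on depths $j$ and $j+1$ is at most $C/(\eta k)$. Let $\psi_o$ agree with $\psi$ up to depth $j$ and vanish elsewhere. Then
$$(M_t+z)\psi_o=e_o+f_o+g_o,$$
where $f_o$ is supported on cut nodes, hence in $\mathcal B$, and $g_o$ is supported on the nodes of $U$ at depths $j$ and $j+1$. Uncut nodes have at most $qL$ children, so $\|g_o\|^2\lesssim1/(\eta k)$. For $o\in\mathcal B$, the same identity holds with $\psi_o=g_o=0$ and $f_o=-e_o$.

Let $\Psi,E_1,E_2$ be the matrices with columns $\psi_o,f_o,g_o$. Then
$$\Psi-R=RE_1+RE_2.$$
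All nonzero rows of $E_1$ lie in $\mathcal B$. The orthogonal projection $\Pi$ onto the range of $RE_1$ therefore has rank at most $|\mathcal B|$, and $RE_1=\Pi(\Psi-R-RE_2)$. Writing $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Frobenius norms, we get
$$\sum_o|\Psi_{oo}-R_{oo}|\le\|\Psi-R\|_1\le\sqrt{|\mathcal B|}\,\|\Psi\|_2+\frac{|\mathcal B|}\eta+\frac{2\sqrt n\,\|E_2\|_2}\eta.$$

By (A.9) and (A.10), $\limsup_n n^{-1}\mathbb E\|\Psi\|_2^2\lesssim\gamma^{-2/3}$. After taking expectations and dividing by $n$, the three terms on the right are asymptotically $\tilde O(\gamma^{2/3})$, $\tilde O(\gamma^{5/6})$ and $\tilde O(\gamma^{3/4})$. Since $\Psi_{oo}=1-\xi_o$ outside $\mathcal B$,
$$\limsup_n\mathbb E|1-R_{oo}-\xi_o|\lesssim\gamma^{2/3}.$$
Both claims now follow from (A.9) and the inequality $\chi(a+b)\le4(a+b^2)$. $\square$

*Proof of Lemma A.2.* By interlacing, the left side is at most $q\pi$ in absolute value. We may therefore assume that $\|I-R_S\|$ is below a small constant.

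The matrix $Q=R_S^{-1}$ has positive definite imaginary part. For $0\le a\le1$,
$$\frac{\det(M+z+aX)}{\det(M+z)}=\frac{\det(Q+a(M_F-I))}{\det Q}.$$
All four matrices have their eigenvalues in the upper half-plane. Take the logarithm with its cut along the negative imaginary axis. Continuity in $a$ gives
$$\Theta(M+X)-\Theta(M)=\operatorname{Im}\operatorname{tr}\log(M_F+Q-I)-\operatorname{Im}\operatorname{tr}\log Q.$$
The function $\operatorname{tr}\log$ is analytic near $M_F$ and near $I$, and $\operatorname{Im}\operatorname{tr}\log M_F=\pi K_F$. Expanding to first order and using $Q-I=I-R_S+O(\|I-R_S\|^2)$ proves the lemma. $\square$

## Appendix B. Proof of Theorem 4.3

For part (a), we use square roots of counts of non-backtracking walks as test vectors. This is the familiar device of projecting the square of a function from the universal cover. The sine profile goes back to Friedman's proof of the Alon–Boppana bound [7]. Averaging the starting edge with respect to $\nu$ replaces regularity of the graph.

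*Proof of Theorem 4.3(a).* Constants here depend only on $\Delta,\ell,\rho_0$. Let $T$ be a large integer. Put $a_j=\sin(\pi j/T)$ for $0\le j\le T$, and $a_j=0$ otherwise. For a directed edge $e_0$, define the row vectors
$$p_j=\rho^{-j}\delta_{e_0}B^j,\qquad f=\sum_ja_j^2p_j,\qquad f'=fB=\rho\sum_ja_{j-1}^2p_j.$$
The test vector is $\varphi(v)=\big(\sum_uf(u\to v)\big)^{1/2}$.

For $e=u\to v$ with reversal $\bar e$, we have $\varphi(u)^2=f'(e)+f(\bar e)$. Consequently,
$$\varphi^TH(r)\varphi=\sum_e\big(r^2f(e)+f'(e)\big)-2r\sum_{\{u,v\}}\varphi(u)\varphi(v),\tag{B.1}$$
where the first sum is over directed edges and the second over undirected edges. Moreover,
$$\big(\varphi(u)^2,\varphi(v)^2\big)=\sum_jp_j(e)\,\alpha_j+\sum_jp_j(\bar e)\,\alpha_j',\tag{B.2}$$
where $\alpha_j=(\rho a_{j-1}^2,\,a_j^2)$ and $\alpha_j'=(a_j^2,\,\rho a_{j-1}^2)$.

The function $G(x,y)=\sqrt{xy}$ is homogeneous and superadditive, and $G(\alpha_j)=G(\alpha_j')=\sqrt\rho\,a_{j-1}a_j$. Superadditivity is strict when the two orientations are combined. For $T/3\le j\le2T/3$, $i\in\{0,1\}$ and large $T$,
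$$G(\alpha_j+\alpha'_{j+i})-G(\alpha_j)-G(\alpha'_{j+i})=a_j^2(\sqrt\rho-1)^2+O(1/T)\ge c.\tag{B.3}$$

We now use cycles to find edges that are traversed in both orientations. Among cycles of length at most $\ell$, repeatedly select one of largest total centrality and discard all those meeting it. This gives a family of node-disjoint cycles $\Gamma$ with $\sum_\Gamma\nu(\Gamma)\ge c\sigma$, where $\nu(\Gamma)=\sum_{v\in\Gamma}\nu(v)$.

Let $I_\Gamma$ be the $\nu$-mass of the directed edges that end on $\Gamma$ and are not edges of $\Gamma$. Sum the equation $\nu B=\rho\nu$ over both orientations of the edges of $\Gamma$. This shows that these edges have total mass $2I_\Gamma/(\rho-1)$, so
$$I_\Gamma=\frac{\rho-1}{\rho+1}\,\nu(\Gamma).$$
Hence some entering edge $b_\Gamma$ satisfies $\nu(b_\Gamma)\ge c\nu(\Gamma)$.

From $b_\Gamma$, walk $t=\lceil|\Gamma|/2\rceil$ steps around $\Gamma$, ending with an edge $e$. Walking the other way reaches $\bar e$ in $t+i$ steps, where $i=0$ if $|\Gamma|$ is odd and $i=1$ otherwise. Thus
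$$\min\{p_j(e),\,p_{j+i}(\bar e)\}\ge\rho^{-\ell}p_{j-t}(b_\Gamma).$$

For each $j\in[T/3,2T/3]$, combine this amount of $\alpha_j$ and $\alpha_{j+i}'$ in (B.2) for the edge $e$. Distinct cycles use distinct edges, so no mass is used twice. Apply superadditivity on every edge. Then (B.1) and (B.3) give
$$\varphi^TH(r)\varphi\le\sum_j\|p_j\|_1(ra_j-\sqrt\rho\,a_{j-1})^2-c\sum_\Gamma\ \sum_{T/3\le j\le2T/3}p_{j-t}(b_\Gamma),$$
where $\|p_j\|_1$ is the sum of the entries of $p_j$.

Choose $e_0$ at random according to $\nu$. Then $\mathbb Ep_j=\nu$ for every $j$, and
$$\begin{aligned}\mathbb E\,\varphi^TH(r)\varphi&\le(r-\sqrt\rho)^2\sum_ja_j^2+r\sqrt\rho\sum_j(a_j-a_{j-1})^2-c\sigma T\\&\le(r-\sqrt\rho)^2T+C/T-c\sigma T.\end{aligned}$$
Take $T=\lceil C_1/\sqrt\sigma\rceil$ with $C_1$ large. If $|r-\sqrt\rho|/\sqrt\sigma$ is small enough, the right side is at most $-c\sigma T/2$.

For every $e_0$, we also have $\varphi^TH(r)\varphi\ge-r\Delta\|\varphi\|^2\ge-rT\Delta^{T+1}$. The edges $e_0$ for which the form is negative therefore have $\nu$-mass at least $e^{-CT}$. There are at least $e^{-CT}/\max_v\nu(v)$ such edges.

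Each $\varphi$ is supported within distance $T$ of the head of $e_0$. A greedy selection, which loses a factor of at most $\Delta^{2T+3}$, leaves test vectors whose supports are disjoint and not adjacent. They span a subspace on which $H(r)$ is negative definite. $\square$

*Proof of Theorem 4.3(b).* Let $P=\sum_{j=1}^k\rho^{-j/2}B^j$. Each eigenvalue counted by $\hat K_{\rm NB}$ gives an eigenvalue of $P$ that is at least $k$.

For $\rho'>\rho$, the row vector $\omega=\sum_{j\ge0}(\rho')^{-j}\mathbf 1^TB^j$ is positive and satisfies $\omega B\le\rho'\omega$. The sum of the squared moduli of the eigenvalues of a matrix is at most its squared Frobenius norm. Applying this to $\operatorname{diag}(\omega)^{1/2}P\operatorname{diag}(\omega)^{-1/2}$ gives
$$k^2\hat K_{\rm NB}\le\sum_{e,e'}P_{ee'}^2\,\frac{\omega(e)}{\omega(e')}.$$

Let $n_{e'}=\max_e\sum_{j=1}^k(B^j)_{ee'}$. By the Cauchy–Schwarz inequality,
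$$P_{ee'}^2\le n_{e'}\sum_{j=1}^k\rho^{-j}(B^j)_{ee'}.$$
Sum over $e$ using $\omega B^j\le(\rho')^j\omega$, and let $\rho'\downarrow\rho$. This yields
$$\hat K_{\rm NB}\le\frac1k\sum_{e'}n_{e'}.$$

If $n_{e'}\ge2$, two distinct non-backtracking walks of at most $k$ steps join some node to the head of $e'$. Their union contains a cycle of length at most $2k$, so the head of $e'$ is within distance $k$ of $V_{2k}$. There are at most $\Delta^{k+2}|V_{2k}|$ such edges, and each has $n_{e'}\le k\Delta^k$. All other directed edges have $n_{e'}\le1$, which proves the bound. $\square$

## References

1. M. Abért, Y. Glasner and B. Virág. The measurable Kesten theorem. *Ann. Probab.* 44, 2016.
2. H. Bass. The Ihara–Selberg zeta function of a tree lattice. *Internat. J. Math.* 3, 1992.
3. B. Bollobás, S. Janson and O. Riordan. Sparse random graphs with clustering. *Random Structures Algorithms* 38, 2011.
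4. C. Bordenave, M. Lelarge and L. Massoulié. Non-backtracking spectrum of random graphs: community detection and non-regular Ramanujan graphs. *Ann. Probab.* 46, 2018.
5. D. Dong and T. McKenzie. The Bethe-Hessian down to the percolation threshold. arXiv:2608.16672.
6. L. Dümbgen, S. van de Geer, M. Veraar and J. Wellner. Nemirovski's inequalities revisited. *Amer. Math. Monthly* 117, 2010.
7. J. Friedman. Some geometric aspects of graphs and their eigenfunctions. *Duke Math. J.* 69, 1993.
8. B. Huang and M. Rahman. On the local geometry of graphs in terms of their spectra. arXiv:1807.06034.
9. A. Javanmard, A. Montanari and F. Ricci-Tersenghi. Phase transitions in semidefinite relaxations. *Proc. Natl. Acad. Sci.* 113, 2016.
10. F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborová and P. Zhang. Spectral redemption in clustering sparse networks. *Proc. Natl. Acad. Sci.* 110, 2013.
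11. C. M. Le and E. Levina. Estimating the number of communities by spectral methods. arXiv:1507.00827.
12. T. Martin, X. Zhang and M. E. J. Newman. Localization and centrality in networks. *Phys. Rev. E* 90, 2014.
13. T. McKenzie. An Alon–Boppana bound for the non-backtracking operator. arXiv:2609.17529.
14. M. E. J. Newman. Random graphs with clustering. *Phys. Rev. Lett.* 103, 2009.
15. A. Saade, F. Krzakala and L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. *Advances in Neural Information Processing Systems* 27, 2014.
16. L. Stephan and Y. Zhu. Community detection with the Bethe-Hessian. *Conference on Learning Theory*, 2025. arXiv:2411.02835.
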